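# Lipschitz Extensions in Metric Spaces under Semiconcavity and the Local Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Kirszbraun's theorem holds in the spaces introduced by Savaré for the study of gradient flows: complete geodesic spaces with $\mathsf K$-semiconcave squared distance and the local angle condition. We prove that Lipschitz maps from their subsets into complete nonpositively curved spaces extend with loss $\sqrt{\mathsf K}$, in every dimension, and that no factor below $\sqrt{\mathsf K}-2$ works for the whole class. The two main examples behave differently. For separable Alexandrov spaces of curvature at least $-1$ and diameter at most $D$, with $D\ge1$, the worst loss has order $D^{1/3}$. For their $L^2$-Wasserstein spaces, which have the same semiconcavity constant, it has order $D^{1/2}$.

---

Throughout, geodesics are minimal and have constant speed, and $(X,\mathsf d)$ denotes a complete metric space in which any two points are joined by a geodesic. Such a space is *nonpositively curved* (NPC) if all the functions $\frac12\mathsf d^2(\cdot,y)$ are $1$-convex.

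**Definition 1 (Extension constants)** *We denote by $\mathsf e(X)$ the infimum of the numbers $\Lambda$ such that every Lipschitz map $f$ from a nonempty subset of $X$ into an NPC space $Y$ has an extension $F:X\to Y$ with $\operatorname{Lip}F\le\Lambda\operatorname{Lip}f$. Allowing only Hilbert spaces $Y$ defines $\mathsf e_H(X)\le\mathsf e(X)$.*

Kirszbraun's theorem [11] concerns maps between Hilbert spaces. Lang and Schroeder [12] showed that $\mathsf e(X)\le1$ whenever $X$ has nonnegative curvature in the sense of Alexandrov. Their proof adds one point at a time, so it cannot afford a loss at each step. A second method, due to Ball [3] and developed for NPC targets in [15], requires Markov type 2. This property is known for $2$-uniformly smooth Banach spaces [17] and for nonnegatively curved spaces [19]. Ohta [19, §5] proposed semiconcavity as a nonlinear version of uniform smoothness, but his theorem covers only $\mathsf K=1$. The bounds for doubling spaces [13] depend on the dimension.

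Savaré [22] observed that, for gradient flows, nonnegative curvature can be replaced by the two conditions below. Here we determine what this replacement costs in the extension problem.

**Definition 2 (Semiconcavity)** *A continuous function $\phi:X\to\mathbb R$ is $\lambda$-concave if $t\mapsto\phi(\mathsf x_t)-\frac\lambda2t^2$ is concave along every unit speed geodesic $\mathsf x$. For $\mathsf K\ge1$, the space is $\mathsf K$-SC if all the functions $\frac12\mathsf d^2(\cdot,y)$ are $\mathsf K$-concave.*

**Definition 3 (Local angle condition)** *The upper angle $\theta\in[0,\pi]$ between unit speed geodesics $\mathsf x,\mathsf y$ with $\mathsf x_0=\mathsf y_0$ is given by*
$$\cos\theta=\liminf_{s,t\downarrow0}\frac{s^2+t^2-\mathsf d^2(\mathsf x_s,\mathsf y_t)}{2st}.$$
*Condition (LAC) asks that the three upper angles formed by any three geodesics with a common origin have sum at most $2\pi$.*

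**Examples** (see [22, 8, 1])

- ALEXANDROV SPACES: a complete geodesic space of curvature $\ge-\kappa$, of any dimension, satisfies (LAC). If $\kappa>0$ and its diameter is at most $D$, it is $\mathsf K$-SC for $\mathsf K=D\sqrt\kappa/\tanh(D\sqrt\kappa)$.
- PRODUCTS: both conditions pass to $\ell^2$-products, with the same $\mathsf K$.
- WASSERSTEIN SPACES: for separable $X$, the space $(\mathscr P_2(X),W_2)$ is complete and geodesic, and it inherits both conditions with the same $\mathsf K$.

## Main results

**Theorem 4 (Kirszbraun's theorem in semiconcave spaces)** *Let $\mathsf K\ge1$.*

**Extension.** *If $X$ is $\mathsf K$-SC and satisfies (LAC), every Lipschitz map $f$ from a nonempty subset of $X$ into an NPC space has an extension $F$ to $X$ with*
$$\operatorname{Lip}F\le\sqrt{\mathsf K}\,\operatorname{Lip}f. \tag{1}$$

**Optimality.** *The supremum of $\mathsf e_H(X)$ over these spaces is at least $\sqrt{\mathsf K}-2$.*

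We use (LAC) only when two of the three geodesics are the halves of one geodesic. We do not know whether it can be dropped.

Estimate (1) comes from an inequality for finite networks.

**Definition 5 (Networks)** *A network is a finite set $V$, with a nonempty boundary $B\subset V$ and conductances $c_{ij}=c_{ji}\ge0$, $c_{ii}=0$, whose positive entries form a connected graph. Put $I=V\setminus B$ and $\Delta\psi(i)=\sum_jc_{ij}(\psi(j)-\psi(i))$. For $a\in B$, let $h_a$ solve $\Delta h_a=0$ in $I$, $h_a=\mathbf 1_{\{a\}}$ on $B$. Set $c^B_{ab}=\sum_jc_{aj}h_b(j)$ for $a,b\in B$. For a map $u$ from $V$ to a metric space, define*
$$e_i(u)=\sum_{j\in V}c_{ij}\mathsf d^2(u_i,u_j),\qquad \mathcal E(u)=\sum_{i\in V}e_i(u),\qquad \mathcal E_B(u)=\sum_{a,b\in B}c^B_{ab}\mathsf d^2(u_a,u_b).$$

**Theorem 6 (Network inequality)** *If $X$ is $\mathsf K$-SC and satisfies (LAC), then for every network and every $x:V\to X$,*
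$$\mathcal E_B(x)\le\mathsf K\,\mathcal E(x). \tag{2}$$

**Remark 7** Let $P$ be a stochastic matrix reversible with respect to $\pi>0$, and let $0<\alpha<1$. Take $c_{ij}=\alpha\pi_iP_{ij}$ for $i\ne j$. Attach to each $i$ a boundary vertex, also placed at $x_i$, with conductance $(1-\alpha)\pi_i$. Applied to each component, (2) gives
$$(1-\alpha)^2\sum_{i,j}\pi_i\big[(\mathrm{Id}-\alpha P)^{-1}\big]_{ij}\mathsf d^2(x_i,x_j)\le\mathsf K\alpha\sum_{i,j}\pi_iP_{ij}\mathsf d^2(x_i,x_j).$$
Thus these spaces have Markov type 2 with constant $\sqrt{\mathsf K}$, in the formulation of [19, Definition 2.2].

**Applications to Alexandrov and Wasserstein spaces.** A bounded Alexandrov space and its Wasserstein space receive the same bound from Theorem 4. Its order is correct for the Wasserstein spaces, but the exponent can be lowered for the underlying spaces.

**Theorem 8 (The exponents $1/3$ and $1/2$)** *Suppose that $D\sqrt\kappa\ge1$, and let $\mathscr A$ be the class of separable Alexandrov spaces, of any dimension, with curvature $\ge-\kappa$ and diameter $\le D$. There is a universal constant $c>0$ for which the following hold.*

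**Alexandrov spaces.**
$$c\,(D\sqrt\kappa)^{1/3}\le\sup_{X\in\mathscr A}\mathsf e_H(X)\le\sup_{X\in\mathscr A}\mathsf e(X)\le2+4(D\sqrt\kappa)^{1/3}. \tag{3}$$

**Wasserstein spaces.**
$$c\,(D\sqrt\kappa)^{1/2}\le\sup_{X\in\mathscr A}\mathsf e_H(\mathscr P_2(X))\le\sup_{X\in\mathscr A}\mathsf e(\mathscr P_2(X))\le\Big(\frac{D\sqrt\kappa}{\tanh(D\sqrt\kappa)}\Big)^{1/2}. \tag{4}$$

**Remark 9** Consider a finite metric space whose nonzero distances lie in $[1,D]$. Round the distances up to integers and apply Lemma 14 below together with (3). It follows that maps from its subsets into NPC spaces extend with loss $O(D^{1/3})$. The example used for (3) shows that this order is optimal. For Hilbert targets, Minty's theorem on $\frac12$-Hölder maps [16] gives $\sqrt D$.

## Proofs of the upper bounds

**Jensen's inequality.** In Alexandrov spaces, Jensen's inequality at barycenters is due to Paris [20]. Its connection with gradient flows appears in [10]. We need a version at approximate barycenters under (LAC). The proof adapts the construction of gradients of semiconcave functions [21] and avoids tangent cones.

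Let $\xi$ be a unit speed geodesic from $p$, making upper angle $\theta$ with a geodesic from $p$ to $y\neq p$. The usual first variation inequality is
$$\frac{d}{dr_+}\frac12\mathsf d^2(\xi_r,y)\Big|_{r=0}\le-\mathsf d(p,y)\cos\theta. \tag{5}$$
Indeed, fix $c'<\cos\theta$ and pass through the point at a small distance $u$ from $p$ on the second geodesic. For small $r$ this gives $\mathsf d(\xi_r,y)\le\mathsf d(p,y)-rc'+r^2/(2u)$.

**Lemma 10** *Let $X$ be $\mathsf K$-SC and satisfy (LAC). Let $G=\sum_jc_j\mathsf d^2(\cdot,x_j)$ be a finite sum with $c_j\ge0$, and suppose that $G\ge G(z)-\varepsilon\,\mathsf d(\cdot,z)$. Let $\phi$ be $\lambda$-concave, with $\limsup_{w\to z}(\phi(w)-\phi(z))/\mathsf d(w,z)\le L$, where $\varepsilon,\lambda,L\ge0$. Then*
$$\sum_jc_j\big(\phi(x_j)-\phi(z)\big)\le\tfrac12\big(\lambda G(z)+L\varepsilon\big). \tag{6}$$

*Proof.* Let $S\le L$ be the supremum of the initial derivatives of $\phi$ along unit speed geodesics from $z$. By concavity,
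$$\phi(w)\le\phi(z)+S\,\mathsf d(w,z)+\tfrac\lambda2\mathsf d^2(w,z)\qquad\forall\,w\in X. \tag{7}$$
This proves (6) if $S\le0$. Otherwise, fix $\eta\in(0,1)$ and a unit speed geodesic $\zeta$ from $z$ such that $\phi(\zeta_s)\ge\phi(z)+(S-\eta^2)s$ for small $s$.

Fix $x\ne z$. For small $s>0$ put $p=\zeta_s$, $t=\mathsf d(p,x)$ and $r=\eta s<t$. Let $\xi$ be a unit speed geodesic from $p$ to $x$, and let $\theta^-,\theta^+$ be its upper angles with the backward and forward parts of $\zeta$. Concavity along $\xi$ gives
$$\phi(\xi_r)-\phi(p)\ge\frac rt\Big(\phi(x)-\phi(p)-\frac\lambda2t^2\Big).$$
By (5) and the $\mathsf K$-SC condition, $\mathsf d^2(\xi_r,z)\le s^2-2rs\cos\theta^-+\mathsf Kr^2$. Hence
$$\mathsf d(\xi_r,z)\le s-r\cos\theta^-+\mathsf Kr^2/(2s).$$
Since also $\mathsf d(\xi_r,z)\le2s$, inequality (7) at $w=\xi_r$ yields
$$\frac1t\Big(\phi(x)-\phi(p)-\frac\lambda2t^2\Big)\le-S\cos\theta^-+C\eta+\frac{2\lambda s}\eta,\qquad C=1+\frac{S\mathsf K}2.$$
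Condition (LAC) gives $\theta^-+\theta^+\le\pi$. Using (5) again,
$$-t\cos\theta^-\le t\cos\theta^+\le-\frac{d}{ds_+}\frac12\mathsf d^2(\zeta_s,x).$$
The right derivative of a continuous semiconcave function is right continuous. Letting $s\downarrow0$, we get
$$\phi(x)-\phi(z)\le\frac\lambda2\mathsf d^2(z,x)-\frac S2\,\frac{d}{ds_+}\mathsf d^2(\zeta_s,x)\Big|_{s=0}+C\eta\,\mathsf d(z,x).$$
This also holds for $x=z$. Sum over the $x_j$ with weights $c_j$. The initial derivative of $G$ along $\zeta$ is at least $-\varepsilon$, so (6) follows as $\eta\downarrow0$. ∎

**Harmonic maps on networks.** The maximum principle gives $h_a\ge0$ and $\sum_ah_a=1$. In particular, $\sum_bc^B_{ab}=\sum_jc_{aj}$. Since $\Delta$ is symmetric, $c^B_{ab}=\Delta h_b(a)=\Delta h_a(b)$ for $a\ne b$.

Given functions $\psi_a:V\to\mathbb R$ with $\psi_a(a)=0$, sum the identity $\sum_i\psi_a(i)\Delta h_a(i)=\sum_ih_a(i)\Delta\psi_a(i)$ over $a\in B$. The result is
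$$\sum_{a,b\in B}c^B_{ab}\psi_a(b)=\sum_{a\in B}\Delta\psi_a(a)+\sum_{i\in I}\sum_{a\in B}h_a(i)\Delta\psi_a(i). \tag{8}$$

*Proof of Theorem 6.* Fix $\varepsilon>0$. Apply Ekeland's variational principle to $\mathcal E$ on $X^I$, with boundary values $x|_B$ and starting point $x$. We obtain $u:V\to X$ such that
$$u|_B=x|_B,\qquad\mathcal E(u)\le\mathcal E(x),\qquad\sum_jc_{ij}\mathsf d^2(w,u_j)\ge e_i(u)-\varepsilon\,\mathsf d(w,u_i) \tag{9}$$
for all $i\in I$ and $w\in X$. By connectedness, the distances $\mathsf d(u_i,u_j)$ are bounded independently of $\varepsilon$.

Take $\psi_a(j)=\mathsf d^2(u_j,u_a)$. Then $\Delta\psi_a(a)=e_a(u)$, and Lemma 10 gives
$$\Delta\psi_a(i)\le\mathsf K\,e_i(u)+\varepsilon\,\mathsf d(u_i,u_a)\qquad(i\in I).$$
By (8), $\mathcal E_B(x)\le\mathsf K\mathcal E(x)+O(\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

In an NPC space the same identity works in the opposite direction. The next lemma is a network form of the martingale argument in [15].

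**Lemma 11** *If $Y$ is NPC, every $g:B\to Y$ has an extension $v:V\to Y$ with $\mathcal E(v)\le\mathcal E_B(g)$.*

*Proof.* With boundary values $g$, the energy is convex and continuous on the NPC space $Y^I$, and its sublevels are bounded. It therefore has a minimizer $v$. For $i\in I$, the point $v_i$ minimizes $G_i=\sum_jc_{ij}\mathsf d^2(\cdot,v_j)$. This function is $2m_i$-convex, where $m_i=\sum_jc_{ij}$, so
$$G_i(y)\ge G_i(v_i)+m_i\mathsf d^2(v_i,y)\qquad\forall\,y\in Y.$$
For $\psi_a(j)=\mathsf d^2(v_j,v_a)$ this says $\Delta\psi_a(i)\ge e_i(v)$. Apply (8). ∎

**From energies to Lipschitz constants.** The following duality argument goes back to [3]; see also [15, 4].

**Lemma 12** *Let $Y$ be NPC and $f:A\to Y$, with $\emptyset\ne A\subset X$. Suppose that, for every finite $V\subset X$ meeting $A$ and all conductances with $c_{ij}>0$ for $i\neq j$,*
$$\inf\{\mathcal E(v):\ v:V\to Y,\ v=f\text{ on }V\cap A\}\le\Lambda^2\sum_{i,j\in V}c_{ij}\mathsf d^2(i,j).$$
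*Then $f$ has a $\Lambda$-Lipschitz extension to $X$.*

*Proof.* Fix $V$. Consider the arrays $(t_{ij})$, indexed by unordered pairs, such that $t_{ij}\ge\mathsf d^2(v_i,v_j)$ for some admissible $v$ and all pairs. They form a convex set, by convexity of the distance in $Y$.

If $(\Lambda^2\mathsf d^2(i,j))$ were outside its closure, a linear functional would separate them strictly. Its coefficients would be nonnegative, since the set is stable under increasing the $t_{ij}$. As $t_{ij}\ge0$, a small increase makes all coefficients positive and preserves strict separation. This contradicts the hypothesis.

Thus, for every $\varepsilon>0$, some admissible $v^{V,\varepsilon}$ satisfies $\mathsf d^2(v_i,v_j)\le\Lambda^2\mathsf d^2(i,j)+\varepsilon$ for all $i,j$. Take an ultrafilter along which $V$ exhausts $X$ and $\varepsilon\to0$. The limit is a $\Lambda$-Lipschitz extension with values in the ultrapower of $Y$. The ultrapower is CAT(0) and contains $Y$ as a complete convex subset. Compose with the nearest point projection onto $Y$, which is $1$-Lipschitz [5, II.2.4]. ∎

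*Proof of (1).* In Lemma 12, let $B=V\cap A$ and let $x:V\to X$ be the inclusion. Lemma 11 and Theorem 6 give an admissible $v$ with
$$\mathcal E(v)\le\mathcal E_B(f)\le(\operatorname{Lip}f)^2\mathcal E_B(x)\le\mathsf K(\operatorname{Lip}f)^2\mathcal E(x).\qquad∎$$

The upper bound in (4) follows from (1) and the Examples.

**The upper bound in (3).** We add boundary vertices so that the network sees, on average, only distances of order $R=D^{2/3}$. Normalize $\kappa=1$ and $\operatorname{Lip}f=1$.

Along unit speed geodesics, curvature comparison gives $g''\le g$ in the sense of distributions for $g=\cosh\mathsf d(\cdot,y)$. Hence $\log\cosh\mathsf d(\cdot,y)$ is $1$-concave and $1$-Lipschitz. For $\ell=\log\cosh t$ we also have
$$t^2\le2\ell+\ell^2\le2t^2. \tag{10}$$
The first inequality follows by integrating $t/\sqrt{1+t^2}\le\tanh t$. The second follows from $\ell\le\min(t,t^2/2)$.

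*Step 1: the enlarged network.* Take $V,c,B,x$ as in the proof of (1), and $u$ as in (9). Write $e_i=e_i(u)$ and $E=\mathcal E(x)+\varepsilon|I|$. Attach to each $i\in I$ a new vertex $i^*$ with conductance
$$k_i=(e_i+\varepsilon)/R,$$
and put $u_{i^*}=u_i$. This does not change the energy of $u$. The new boundary is $B'=B\cup\{i^*:i\in I\}$. From now on, $\Delta$ and $h_a$ refer to the enlarged network.

Let $\ell_j(i)=\log\cosh\mathsf d(u_i,u_j)$, so that $\ell_j(i)=\ell_i(j)$. By Lemma 10,
$$\Delta\ell_j(i)\le\tfrac12(e_i+\varepsilon)=\tfrac12Rk_i\qquad(i\in I).$$
Since $\Delta\mathbf 1_V(i)=-k_i$, the function $\ell_j+\frac R2\mathbf 1_V$ is superharmonic in $I$. Taking $j=i$ and comparing with the boundary values, we find
$$\sum_{a\in B'}h_a(i)\ell_a(i)\le R/2\qquad(i\in I). \tag{11}$$
For $\psi_a=2\ell_a+\ell_a^2$ and $i\in I$,
$$\Delta\psi_a(i)=2(1+\ell_a(i))\Delta\ell_a(i)+\sum_jc_{ij}(\ell_a(j)-\ell_a(i))^2\le(2+\ell_a(i))(e_i+\varepsilon).$$
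Also $\Delta\psi_a(a)\le2e_a$ by (10). Combining (8), (10) and (11) gives
$$\mathcal E_{B'}(u)\le(2+R/2)E. \tag{12}$$

*Step 2: boundary values.* For each vertex $j$, let $n(j)\in B$ be a point nearest to $u_j$, and put $\chi_j=\min\{1,\mathsf d(u_j,B)/R\}$. Fix $y_0\in f(B)$. For $a\in B'$, let $g_a$ be the point at fraction $\chi_a$ of the geodesic from $f(n(a))$ to $y_0$. Then $g=f$ on $B$, and
$$\mathsf d(g_a,g_b)\le\mathsf d(u_a,u_b)+R(\chi_a+\chi_b)+D|\chi_a-\chi_b|. \tag{13}$$
To see this, assume $\chi_a\le\chi_b$. Moving $g_a$ to fraction $\chi_b$ of its geodesic costs at most $D(\chi_b-\chi_a)$. The remaining distance is at most $(1-\chi_b)\mathsf d(n(a),n(b))$. It vanishes if $\chi_b=1$, and otherwise it is at most $\mathsf d(u_a,u_b)+R(\chi_a+\chi_b)$.

Since $\chi=0$ on $B$,
$$\sum_{a,b}c^{B'}_{ab}\chi_a^2\le\sum_{i\in I}k_i\le E/R.$$
Theorem 6 for the real line gives $\mathcal E_{B'}(\chi)\le\mathcal E(\chi)\le E/R^2$. By (12), (13) and Minkowski's inequality,
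$$\mathcal E_{B'}(g)^{1/2}\le\Big(\sqrt{2+R/2}+2\sqrt R+D/R\Big)E^{1/2}\le(2+4D^{1/3})E^{1/2}.$$
Extend $g$ by Lemma 11 and restrict the extension to $V$. Letting $\varepsilon\downarrow0$ verifies the hypothesis of Lemma 12 with $\Lambda=2+4D^{1/3}$. ∎

## Proofs of the lower bounds

We use two classical facts about Hilbert-valued maps $F$.

- If $F$ sends every edge of $\{0,1\}^N$ to a segment of length at most $\Lambda$, then some antipodal pair has images at distance at most $\Lambda\sqrt N$ (Enflo [9]).
- A stationary reversible Markov chain $Z$ satisfies $\mathbb E|F(Z_T)-F(Z_0)|^2\le T\,\mathbb E|F(Z_1)-F(Z_0)|^2$ (see [3, 14]).

For an earlier use of the first fact as an obstruction to extension, see [18].

**Hyperbolic models.** Let $\mathcal T$ be a locally finite tree, with vertex distance $|\alpha\beta|$, and let $q>1$. Burger, Iozzi and Monod [7] construct points $o_\alpha$ in a real hyperbolic space, possibly of infinite dimension, such that
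$$\cosh\mathsf d(o_\alpha,o_\beta)=q^{|\alpha\beta|}. \tag{14}$$
The map $\alpha\mapsto o_\alpha$ is equivariant for an isometric action of $\operatorname{Aut}\mathcal T$. Let $C$ be the closed convex hull of these points. We need an explicit form of their bound on $C$.

**Lemma 13** *If $q\le5/4$, every point of $C$ is within distance $1$ of some $o_\alpha$.*

*Proof.* In the hyperboloid model, $\cosh\mathsf d(z,z')=\langle z,z'\rangle$. The points of the hyperboloid which are finite sums $z=\sum_\beta\mu_\beta o_\beta$, with $\mu_\beta\ge0$, are dense in $C$. For such a $z$, choose $\alpha$ minimizing
$$m=\langle z,o_\alpha\rangle=\sum_\beta\mu_\beta q^{|\alpha\beta|}.$$
For each neighbor $\gamma$ of $\alpha$, let $b_\gamma$ be the contribution to this sum of the branch through $\gamma$. Minimality gives $b_\gamma/q+q(m-b_\gamma)\ge m$, that is, $b_\gamma\le qm/(q+1)$. Keeping only the pairs which do not lie in a common branch,
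$$1=\langle z,z\rangle\ge m^2-\sum_\gamma b_\gamma^2\ge\frac{m^2}{q+1}.$$
Thus $m\le3/2<\cosh1$. ∎

Let $\Gamma\subset\operatorname{Aut}\mathcal T$ act freely on the vertices, and let it act isometrically on a Euclidean cube $Q$, possibly a point. Each orbit in $C\times Q$ meets bounded sets in finite sets. Therefore $(C\times Q)/\Gamma$ is complete, separable and geodesic. It has curvature $\ge-1$, because this bound passes to convex subsets, to products, and to quotients by isometric actions with closed orbits [6, 1].

Geodesics of the quotient lift. Indeed, lift the points of a dyadic partition successively from a fixed initial lift, preserving consecutive distances. They lie on the geodesic to one of finitely many lifts of the endpoint, and one of these lifts occurs for infinitely many partitions.

**Lemma 14** *Let $(S,\varrho)$ be a finite metric space with integer distances at most $n$, where $n\ge1$. Then $S$ can be placed in a separable Alexandrov space $M$ of curvature $\ge-1$ and diameter $\le4n$, so that on $S$ the distance $\mathsf d$ is an increasing function of $\varrho$ and $\varrho/5\le\mathsf d\le\varrho$.*

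*Proof.* Join each pair of points by a path with $\varrho$ edges. The resulting graph contains $S$ isometrically and has diameter at most $2n$. Let $\mathcal T$ be its universal cover and $\Gamma$ the deck group. Take $q=5/4$ and $M=C/\Gamma$. By (14), vertices at graph distance $k$ have distance $\operatorname{arcosh}q^k\in[k/5,k]$ in $M$. Lemma 13 gives $\operatorname{diam}M\le2n+2$. ∎

In (3) and (4) we may take $\kappa=1$. We may also assume $D\ge8$, since $\mathsf e_H\ge1$ for every space with at least two points.

**The lower bound in (3).** Let $m=\lfloor(D/4)^{1/3}\rfloor$ and $N=m^4$. Attach to each vertex $w$ of the Hamming cube $\{0,1\}^N$ a new point $w^*$ by an edge of length $m^2$. Let $\varrho$ be the resulting distance, truncated at $m^3$.

The map $f(w^*)=mw\in\mathbb R^N$ is $1$-Lipschitz for $\varrho$, because $m\sqrt k\le\min(2m^2+k,m^3)$ for $k\le N$. If it has a $\Lambda$-Lipschitz extension to the cube, Enflo's inequality gives
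$$m\sqrt N\le\Lambda\sqrt N+2\Lambda m^2.$$
Hence $\Lambda\ge m/3$. The space $M$ of Lemma 14 has diameter at most $D$ and satisfies $\mathsf e_H(M)\ge m/15$. ∎

**The lower bound in (4).** We use the homology covers of [2] and the random walk argument for graphs of large girth from [14]. Put $n=\lfloor D/4\rfloor\ge2$ and $T=n^2$.

*Step 1: two coverings.* For a finite connected graph $G$, join $(z,\xi)$ to $(z',\xi+\mathbf 1_{zz'})$ in $V(G)\times\mathbb Z_2^{E(G)}$ whenever $zz'$ is an edge. Let $\widehat G$ be a connected component. It covers $G$.

Choose a finite connected cubic graph $G_0$ of girth greater than $T$, and set $G_1=\widehat G_0$, $G_2=\widehat G_1$. Both are cubic, with girth greater than $T$. For vertices $x=(z,\xi)$ and $x'=(z',\xi')$ of $G_2$, let
$$J=J(x,x')=\operatorname{supp}(\xi+\xi')\subset E(G_1),\qquad L=\min(|J|,T).$$
All vertices other than $z,z'$ have even degree in $J$. So $J$ either contains a cycle or is a simple path, possibly empty. In both cases it contains a simple path with $L$ edges. By the girth bound, these project to distinct edges of $G_0$.

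*Step 2: bounded pseudometrics.* Mark the edges of $G_0$ independently with probability $1/n$, and let $p(\omega)$ be the probability of the marked set $\omega$. If an edge of $G_1$ lies over an unmarked edge, the $\mathbb Z_2^{E(G_0)}$-coordinates of its endpoints agree on $\omega$. Call this common restriction its *color*. For each color $\tau$, define a pseudometric on $V(G_2)$ by
$$\varrho_{\omega,\tau}(x,x')=\min\big\{n,\ \#\{\text{edges of }J(x,x')\text{ with color }\tau\}\big\}.$$

Split the path of Step 1 into $\lfloor L/2n\rfloor$ blocks of $2n$ edges and a remainder. Call a block good if its first half is unmarked and its second half contains a marked edge. Since $(1-1/n)^n\in[1/4,1/2]$, this has probability at least $3/16$. The first half of a good block has a single color. Different good blocks give different colors, because some marked edge is crossed exactly once between their first halves. Therefore
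$$\sum_{\omega,\tau}p(\omega)\varrho_{\omega,\tau}^2(x,x')\ge\frac3{16}n^2\Big\lfloor\frac L{2n}\Big\rfloor\ge\frac{nL}{11}-n^2. \tag{15}$$

Let $U$ consist of $V(G_2)$ and a copy $x^*$ of each vertex $x$. Pull back the pseudometrics to $U$ by $x^*\mapsto x$. Let $\varrho_*$ vanish on pairs of original vertices and equal $n$ on all other pairs of distinct points. Put
$$\varrho^2=\varrho_*^2+\sum_{\omega,\tau}p(\omega)\varrho_{\omega,\tau}^2.$$
Then $\varrho\le1$ on the edges of $G_2$, $\varrho(x,x^*)=n$, and $\varrho^2(x^*,x'^*)\ge nL/11$ by (15).

*Step 3: the obstruction.* Since $|J(x,x')|$ is a squared Euclidean distance and the Gaussian kernel is positive definite, there is a Hilbert-valued map $f$ with
$$|f(x^*)-f(x'^*)|^2=\frac{nT}{11}\big(1-e^{-|J|/T}\big).$$
The right side lies between $nL/22$ and $nL/11$. Thus $f$ is $1$-Lipschitz for $\varrho$.

Let $F$ be a $\Lambda$-Lipschitz extension of $f$ to $U$, and let $Z$ be the stationary simple random walk on $G_2$. Up to time $T$, the number $|J(Z_0,Z_t)|$ is the length of the projected walk after cancelling backtracks. At each step it increases by one with probability at least $2/3$, and otherwise decreases by one. Hence $\mathbb E|J(Z_0,Z_T)|\ge T/3$, and
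$$\sqrt{nT/66}\le\big(\mathbb E|f(Z_T^*)-f(Z_0^*)|^2\big)^{1/2}\le\Lambda\sqrt T+2\Lambda n.$$
As $T=n^2$, we get $\Lambda\ge\sqrt n/25$.

*Step 4: passage to measures.* Write $\varrho^2=\sum_kp_k\varrho_k^2$, where $k$ ranges over $*$ and the pairs $(\omega,\tau)$, and put $P=\sum_kp_k$. Let $S_k$ be the metric quotient of $(U,\varrho_k)$. Form the disjoint union $S$ of the $S_k$, with distance $n$ between different pieces. Lemma 14 places $S$ in a space $M$ of diameter at most $D$. For $x\in U$ define
$$\mu_x=P^{-1}\sum_kp_k\,\delta_{[x]_k}\in\mathscr P_2(M).$$
The point $[x']_k$ is a nearest point to $[x]_k$ in the support of $\mu_{x'}$. So the coupling that matches equal indices is optimal, and
$$\varrho(x,x')/5\le\sqrt P\,W_2(\mu_x,\mu_{x'})\le\varrho(x,x').$$
Step 3 now gives $\mathsf e_H(\mathscr P_2(M))\ge\sqrt n/125$. This completes the proof of Theorem 8. ∎

**Optimality in Theorem 4.** We may assume $\mathsf K>4$. Put
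$$\sigma=(\sqrt{\mathsf K}-2)^2,\qquad s^2=2\sigma\log q,\qquad 1<q\le5/4.$$
Let $\Gamma$ be the free product of $N$ copies of $\mathbb Z_2$, acting on its Cayley tree. Let $o\in C$ correspond to the identity. The $i$-th generator acts on $Q=[0,s]^N$ by $w_i\mapsto s-w_i$. Set $X_0=(C\times Q)/\Gamma$.

The action on $Q$ is commutative, so $\alpha\beta^{-1}$ reflects at most as many coordinates as the word length of $\beta^{-1}\alpha$. By (14), this length is at most $\mathsf d(\alpha o,\beta o)/\log q$. Consequently,
$$\big|\,|w-\alpha\beta^{-1}w'|^2-|w-w'|^2\,\big|\le2\sigma\,\mathsf d(\alpha o,\beta o)\qquad(w,w'\in Q). \tag{16}$$

*Step 1: $X_0$ is $\mathsf K$-SC.* Suppose that $(z,w)$ and $(z',w')$ realize the distance between their orbits. Put $\ell=\mathsf d(z,z')$ and $v=\sqrt{8\sigma}$.

If $\ell>v+2$, let $z''$ be the point of the segment $[z,z']$ at distance $v+2$ from $z'$. By Lemma 13, choose $\alpha o$ within distance $1$ of $z''$ and $\beta o$ within distance $1$ of $z'$. Then $\mathsf d(z,\alpha\beta^{-1}z')\le\ell-v$ and $\mathsf d(\alpha o,\beta o)\le v+4$. Minimality and (16) give
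$$\ell^2\le(\ell-v)^2+2\sigma(v+4),\qquad\text{that is,}\qquad\ell\le\sigma+v.$$
In all cases, therefore, $\ell\coth\ell\le\ell+1\le\sigma+v+3\le\mathsf K$.

Now fix $y\in X_0$ and lift a unit speed geodesic of $X_0$. At any interior time, choose a nearest lift of $y$. The squared distance to this lift is smooth along the lifted geodesic and touches $\mathsf d^2(\cdot,y)$ from above. Its second derivative at that time is at most $2\ell\coth\ell\le2\mathsf K$, by the formula for the Hessian in hyperbolic space. A continuous function with such upper barriers is $2\mathsf K$-concave. Thus $X_0$ is $\mathsf K$-SC.

*Step 2: the obstruction.* The product $X=X_0\times\mathbb R^{2^N}$ is $\mathsf K$-SC. It has curvature $\ge-1$, so it satisfies (LAC). For $w\in\{0,s\}^N$, let $p_w=[o,w]\in X_0$. Adjacent vertices satisfy $\mathsf d(p_w,p_{w'})\le\operatorname{arcosh}q$. For arbitrary vertices, (16) gives
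$$\mathsf d^2(p_w,p_{w'})\ge|w-w'|^2+\min_{\ell\ge0}(\ell^2-2\sigma\ell)=|w-w'|^2-\sigma^2.$$
Let $(\mathbf e_w)$ be an orthonormal basis of $\mathbb R^{2^N}$. The map $(p_w,\sigma\mathbf e_w)\mapsto w\in\mathbb R^N$ is then $1$-Lipschitz. If $F$ is a $\Lambda$-Lipschitz extension, Enflo's inequality for $w\mapsto F(p_w,0)$ yields
$$s\sqrt N\le\Lambda\sqrt N\operatorname{arcosh}q+2\Lambda\sigma.$$
Let $N\to\infty$ and then $q\downarrow1$. Since $s/\operatorname{arcosh}q\to\sqrt\sigma=\sqrt{\mathsf K}-2$, the claim follows. ∎
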